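# A Trilemma for Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Predictive Coding (RPC) was designed to combine training stability, low sensitivity to minibatch size, and good downstream performance. We prove that, in the worst case, no contrastive objective has all three. Consider a class of $e^d$ critics and density ratios at most $K\le d$. If the mean of an objective does not depend on the minibatch size and its variance is bounded uniformly in the data distribution, then it needs $\Omega(d\sqrt K)$ pairs to reach constant downstream error, at every minibatch size. This order is attained. If either requirement is dropped, $d$ pairs suffice up to logarithms. The lower bound covers arbitrary functions of the score matrix and gives the sharp exchange rate between stability and sample size. We also determine, up to logarithms, the sample complexity of every regular pairwise objective. For RPC it is $dK^2$ with fixed relative parameters, and $dK^{2/3}$ with optimal parameters and large minibatches.

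## 1 Introduction

Tsai et al. (2021) identified three challenges in designing a contrastive objective: stable training, insensitivity to minibatch size, and downstream performance. The Nguyen–Wainwright–Jordan (NWJ) objective has the same mean at every minibatch size, but its variance can be exponential in the mutual information (Song & Ermon, 2020). Contrastive Predictive Coding (CPC; Oord et al., 2018) is stable, but its mean changes with the minibatch size. The Jensen–Shannon (JS) objective has neither defect, but performed worse downstream in their experiments. They proposed RPC to balance the three.

Can some objective meet all three challenges? Known limitations of mutual information estimation do not answer this question, because an objective can select a good encoder without estimating mutual information.

We answer it by measuring downstream performance through the number of unlabeled pairs needed to learn a good encoder. Our main result (Theorem 1) is a lower bound for every objective, with no convexity, smoothness or pairwise structure assumed. Stability and insensitivity together force an objective to place almost no value on features that refine an already confident match. Such features then lose to memorization of the training set.

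Theorem 2 computes the sample complexity of each regular pairwise objective, and shows that any two of the three properties can be combined. Theorem 3 shows that the lower bound is sharp.

## 2 The Trilemma

Section 2.1 formalizes the three challenges and Section 2.2 states the results. Table 1 gives an overview. All proofs are in the Appendix.

**Table 1.** Pairwise objectives at minibatch size $N$. Up to logarithms, downstream error $\varepsilon$ takes $\kappa d/\varepsilon^2$ pairs. For RPC, $\lambda=\gamma/\beta$.

| Objective | Weight $w(t)$ | Stable | Insensitive | Efficient | Order of $\kappa$ |
|---|---|---|---|---|---|
| NWJ | $1$ | ✗ | ✓ | ✓ | $1+K/N$ |
| Sigmoid with bias $-\log N$ | $N/(N+t)$ | ✓ | ✗ | ✓ | $1+K/N$ |
| Hellinger | $t^{-1/2}$ | ✓ | ✓ | ✗ | $\sqrt K+K/N$ |
| JS | $1/(1+t)$ | ✓ | ✓ | ✗ | $K$ |
| RPC, fixed $\lambda$ | $t/(t+\lambda)^3$ | ✓ | ✓ | ✗ | $K^2$ |

**Notation.** All sample spaces are finite. $P$ is the law of a positive pair $(X,Y)$, $Q=P_XP_Y$, and $r=dP/dQ$. We write $Pg$ and $Qg$ for expectations. Constants $c,C>0$ are universal unless stated otherwise and may change between lines.

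### 2.1 Preliminary

A *critic* is a function $f:\mathcal X\times\mathcal Y\to[1/2,K]$, together with an encoder $\Phi_f$ such that $f(x,y)$ depends on $x$ only through $\Phi_f(x)$. We take $K\ge8$. Scores are written on the scale of the density ratio, so any link function is absorbed into the objective. A *$(K,d)$-problem*, for $d\ge1$, consists of a distribution $P$ and a class $\mathcal F$ of at most $e^d$ critics, one of which equals $r$ on the support of $Q$.

The *downstream error* of a critic is
$$\operatorname{err}(f)=\mathbb E\,\mathrm{TV}\big(P_{Y|X},\,P_{Y|\Phi_f(X)}\big).$$
For any label generated from $Y$ and any loss in $[0,1]$, replacing $X$ by $\Phi_f(X)$ raises the Bayes risk by at most $\operatorname{err}(f)$.

The floor $1/2$ only strengthens lower bounds. For upper bounds it can be enforced by giving each anchor an independent partner with probability $1/2$. This replaces $r$ by $(1+r)/2$ and halves every error.

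An *objective* $L_N$ is any real function of the score matrix $(f(x_i,y_j))_{i,j\le N}$ that is invariant under reordering the $N\ge2$ pairs. We draw $n$ independent pairs from $P$, with $n$ a multiple of $N$, and split them into minibatches. The learner maximizes the minibatch average $\hat L(f)$ over $\mathcal F$.

Given $n,K,d$, the objective *$\varepsilon$-succeeds* if, on every $(K,d)$-problem, all maximizers have error below $\varepsilon$ with probability at least $3/4$. It *$\varepsilon$-fails* if, on some $(K,d)$-problem, all maximizers have error at least $\varepsilon$ with probability at least $3/4$.

For $p\in[2,\infty]$, define the *noise* of an objective $L$ by
$$\sigma_p=\sup\|\xi-\mathbb E\xi\|_p,\qquad \xi=L(f)-L(r).$$
The supremum is over distributions with $1/2\le r\le K$ and critics with $r/2\le f\le2r$. This asks little: it only concerns changes of the objective near the true ratio. To fix the scale, define the *signal*
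$$\Delta=\mathbb E[L(r)-L(1)]$$
on the one-bit problem, where $X,Y$ are uniform signs and $r=1+xy/2$.

**Definition 1 (The three properties).** A family $(L_N)_{N\ge m}$ is

- *stable* if, for each $N$, the noise $\sigma_2$ of $L_N$ stays bounded as $K\to\infty$;
- *insensitive* if, after shifting and positively rescaling each $L_N$, we have $\mathbb EL_N(f)=\mathbb EL_m(f)$ for all $N,P,f$;
- *efficient* if, for some $C_0$ and every large $K$, there is $N\le K^{C_0}$ such that, for all $d$ and $\varepsilon$, $L_N$ $\varepsilon$-succeeds whenever $n\ge C_0d\log^{C_0}(nK)/\varepsilon^2$.

Thus insensitivity means that minibatches of all sizes give unbiased estimates of one population objective, as they do for RPC.

We say that $L_N$ has *order* $m$ if it is the average of an objective $L_m$, its *kernel*, over all $m$-subsets of the minibatch. Every $L_N$ has order $N$. An objective is *proper* if $r$ maximizes its mean among all critics whenever $1/2\le r\le K$.

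**Lemma 1 (Reductions).**

(a) In an insensitive family, every $L_N$ has order $m$, with kernel $L_m$.

(b) If an objective is not proper, or has $\Delta=0$, then there is $\varepsilon>0$ such that it does not $\varepsilon$-succeed at $d=1$ for any large $n$.

### 2.2 Main Results

**Theorem 1 (Lower bound for every objective).** Let $L_N$ have order $m$, with a proper kernel of noise $\sigma_p$ and signal $\Delta>0$. Let $0<\varepsilon\le1/32$, $K\ge32m^2$ and $d\ge C$, and put $S=e^{10m\sqrt\varepsilon}\sigma_p/\Delta$. Then $L_N$ $\varepsilon$-fails whenever
$$\frac d\varepsilon\le n\le c\,\min\left\{\frac dS\Big(\frac K{m^2}\Big)^{1-1/p},\ \frac{d^2}{mS^2}\right\}.\tag{1}$$

The minibatch size does not appear in (1). In particular, a fixed stable, insensitive objective satisfying these hypotheses has error $1/32$ up to $n$ of order $d\sqrt K$ when $d\ge K$, even with full-batch training.

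**Corollary 1 (Trilemma).** No family of objectives is stable, insensitive and efficient. Any two of these properties can be achieved together. Moreover, in an efficient family, every kernel of the objective used at level $K$ satisfies
$$m^5\max\{1,\sigma_2/\Delta\}\ge K^{1/2-o(1)}.\tag{2}$$

The positive results use *pairwise* objectives. Given a continuous weight $w>0$, let $\ell_+'(t)=w(t)/t$ and $\ell_-'(t)=w(t)$, and set
$$L_N^w(f)=\frac1N\sum_i\ell_+(f(x_i,y_i))-\frac1{N(N-1)}\sum_{i\ne j}\ell_-(f(x_i,y_j)).$$
These are the usual Bregman, or variational $f$-divergence, objectives (Nguyen et al., 2010; Sugiyama et al., 2012). They are proper and have order two. Call $w$ *regular* if $w(s)\le\Gamma w(t)$ whenever $1/2\le s/t\le2$. Define
$$\kappa=\frac{\max_{1/2\le t\le K}\,w(t)(1+t/N)}{\min_{1/2\le t\le K}\,w(t)}.$$

**Theorem 2 (Sample complexity of pairwise objectives).**

(a) $L_N^w$ $\varepsilon$-succeeds whenever $n\ge C\kappa d\log K\log n/\varepsilon^2$.

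(b) If $w$ is regular, $\varepsilon\le1/32$ and $d\ge C_\Gamma$, then $L_N^w$ $\varepsilon$-fails whenever $2\kappa d\le n\le c_\Gamma\kappa d/\varepsilon^2$.

**Theorem 3 (Sharpness of Theorem 1).** Let $p\in[2,\infty]$, $s\ge1$ and $w(t)=\min\{1,s\,t^{-(1-1/p)}\}$. The kernel $L_2^w$ has $\sigma_p/\Delta\le Cs$, and $L_N^w$ $\varepsilon$-succeeds whenever
$$n\ge\frac{Cd}{\varepsilon^2}\left[\Big(1+\frac{K^{1-1/p}}s\Big)\log(2s)+\frac{K\log K\log n}N\right].$$

For fixed order, constant accuracy, and large $d$ and $N$, the best sample complexity at noise-to-signal ratio $O(s)$ is therefore $dK^{1-1/p}/s$. This holds for $1\le s\le K^{1-1/p}$, up to a factor $\log(2s)$. For constant $s$, the two bounds match up to constants.

## 3 Consequences

### 3.1 Downstream Task Performance

In both lower bounds, the learned encoder loses a specific binary label. Every classifier built on it has excess error at least $\varepsilon$, however many labeled examples are available.

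A data-independent penalty on critics does not help. To see this, take one disjoint copy of $\mathcal X$ for each critic in the hard class. On copy $j$, let critic $j$ act as the true ratio and let the others act as its competitors. Then place the distribution on the copy whose true critic has the largest penalty.

Theorem 1 also holds if $\hat L$ is averaged over many reshufflings of the sample. Such averaging preserves the mean and the variance bound used in its proof.

### 3.2 Training Stability

Stronger stability costs more data. Bounded variance costs a factor $\sqrt K$, a bounded fourth moment costs $K^{3/4}$, and bounded fluctuations cost $K$. The last case includes JS, RPC, and CPC with a fixed number of negatives averaged over all subsets of the minibatch.

Conversely, by (2), an efficient and insensitive objective has $\sigma_2^2/\Delta^2\ge K^{1-o(1)}$. NWJ has $\sigma_2^2/\Delta^2=O(K)$, by Theorem 3 with $s=\sqrt K$. Its large variance is thus essentially the smallest possible among such objectives.

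### 3.3 Minibatch Size Sensitivity

Taking $t=K$ in the numerator shows that $\kappa\ge1+K/N$ for every weight. The sigmoid objective with bias $-\log N$ attains equality for all $K$ at once. Up to logarithms, its sample complexity improves with the minibatch size until $N\approx K$. The Hellinger objective stops improving at $N\approx\sqrt K$, and JS does not improve at all. A flat curve of performance against minibatch size can therefore mean that an objective makes no use of its extra negatives.

### 3.4 Effect of Relative Parameters

RPC has $\ell_+=F-\beta F^2/2$ and $\ell_-=\alpha F+\gamma F^2/2$, where $F(t)=(t-\alpha)/(\beta t+\gamma)$ is its optimal network output at ratio $t$. Differentiating gives
$$w(t)=\frac{(\gamma+\alpha\beta)^2\,t}{(\beta t+\gamma)^3}.$$
So $\kappa$ depends on the parameters only through $\lambda=\gamma/\beta$, and $w$ is regular with $\Gamma=4$. For $1\le\lambda\le K$,
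$$\kappa\asymp(1+\lambda/N)\max\{\lambda,K^2/\lambda^2\}.$$
Values of $\lambda$ outside this interval give the same order as the nearest endpoint. The optimal choice is $\lambda\asymp K^{2/3}$, which gives
$$\kappa\asymp K^{2/3}\big(1+K^{2/3}/N\big).$$

Setting $\beta=0$ gives the $\chi^2$, or spectral, objective (HaoChen et al., 2021), with $\kappa\asymp K(1+K/N)$. At large minibatch sizes, the relative parameters therefore save a factor $K^{1/3}$. No tuning makes RPC efficient.

### 3.5 Relation to Mutual Information Estimation

At $\varepsilon=1/32$, the hard distributions in Theorem 1 have mutual information $\Theta(\log K)$. Their sample cost is exponential in the mutual information, although the learner is never asked to estimate it. The cost is paid even by objectives whose own value can be estimated with small variance.

## 4 Related Work

Poole et al. (2019), Song & Ermon (2020) and McAllester & Stratos (2020) established limitations of mutual information estimators. Our Lemma 2 uses a birthday coupling in the spirit of the last of these. Ozair et al. (2019) argued that such limitations also affect representations. Low-variance objectives based on skewed divergences or $\alpha$-divergences were developed by Tsai et al. (2021), Lee & Shin (2022) and Kitazawa (2024). Theorem 1 concerns the selected encoder and applies to all objectives of a given order.

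Our error is a total variation version of the approximate sufficiency of Oko et al. (2025) and Lin & Mei (2025). The latter prove upper bounds for InfoNCE and $\chi^2$ objectives, with constants polynomial in the ratio bound. Li et al. (2026) prove retrieval guarantees that improve with the number of independently drawn negatives. Theorem 2 treats in-batch negatives and determines the dependence on the ratio bound from both sides.

The closest precedent for our lower bound mechanism is Foster & Krishnamurthy (2021). They show that noise in one region can make least squares overlook signal in another, while the logarithmic loss avoids this. We also borrow their weighted Cauchy–Schwarz step. Our contribution is to show that stability and insensitivity force this kind of failure. Competition between features in contrastive learning was studied by Chen et al. (2021) and Robinson et al. (2021).

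The objectives in Table 1 are all known. In particular, the sigmoid objective is noise-contrastive estimation (Gutmann & Hyvärinen, 2012), used with a learned bias by Zhai et al. (2023). Our upper bound follows the Hoeffding decomposition approach of Clémençon et al. (2008), with an added truncation for unnormalized critics.

## 5 Conclusion

Stability, insensitivity and efficiency are compatible in pairs but not together. Keeping the first two costs a factor of order $\sqrt K$ in data.

These are worst-case statements about exact maximizers, so they do not contradict the experiments of Tsai et al. (2021). They do not cover methods that carry statistics between minibatches, and the upper bounds assume that the class contains the true ratio. We do not claim that the power of $m$ in (2) is optimal.

## References

- Boucheron, Lugosi & Massart (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms*.
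- Chen, Luo & Li (2021). Intriguing properties of contrastive losses. arXiv:2011.02803.
- Clémençon, Lugosi & Vayatis (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.*
- de la Peña & Giné (1999). *Decoupling: From Dependence to Independence*. Springer.
- Foster & Krishnamurthy (2021). Efficient first-order contextual bandits. arXiv:2107.02237.
- Gutmann & Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models. *JMLR*.
- Halmos (1946). The theory of unbiased estimation. *Ann. Math. Statist.*
- HaoChen, Wei, Gaidon & Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156.
- Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Kitazawa (2024). $\alpha$-divergence loss function for neural density ratio estimation. arXiv:2402.02041.
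- Lee & Shin (2022). RényiCL: Contrastive representation learning with skew Rényi divergence. arXiv:2208.06270.
- Li, Wei, Yang & Ying (2026). Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.
- Lin & Mei (2025). A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538.
- McAllester & Stratos (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Nguyen, Wainwright & Jordan (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*.
- Oko, Lin, Cai & Mei (2025). A statistical theory of contrastive pre-training and multimodal generative AI. Preprint.
- Oord, Li & Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Ozair et al. (2019). Wasserstein dependency measure for representation learning. *NeurIPS*.
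- Poole et al. (2019). On variational bounds of mutual information. *ICML*.
- Robinson et al. (2021). Can contrastive learning avoid shortcut solutions? arXiv:2106.11230.
- Rudelson & Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
- Song & Ermon (2020). Understanding the limitations of variational mutual information estimators. *ICLR*.
- Sugiyama, Suzuki & Kanamori (2012). Density-ratio matching under the Bregman divergence. *Ann. Inst. Statist. Math.*
- Tsai, Ma, Yang, Zhao, Morency & Salakhutdinov (2021). Self-supervised representation learning with relative predictive coding. arXiv:2103.11275.
- Zhai, Mustafa, Kolesnikov & Beyer (2023). Sigmoid loss for language image pre-training. *ICCV*.

## A Appendix

### A.1 Proof of Lemma 1 in the Main Text

(a) This is the uniqueness argument of Halmos (1946). Regard a given score matrix as a critic on $[N]\times[N]$. Subtract from $L_N$ the average of $L_m$ over $m$-subsets. The mean of this difference is a homogeneous polynomial in the probabilities $P(i,j)$. It vanishes on the simplex, hence identically. Its coefficient of $\prod_iP(i,i)$ is $N!$ times the difference at the given matrix.

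(b) Suppose $\mathbb EL(f)>\mathbb EL(r)$. Append a uniform sign $v$ to $Y$. Add two new anchors $a=\pm1$, each of probability $\eta/2$, with ratio $1+av/2$. The ratio at the old anchors is unchanged. Extend $f$ by $1$ at the new anchors, and let its encoder merge them. Its error is at least $\eta/4$.

Both means are polynomial in $\eta$, so the strict inequality persists for small $\eta>0$. By the law of large numbers, this critic beats the true ratio with probability tending to one.

If $\Delta=0$, use the class $\{r,1\}$ on the one-bit problem, with a constant encoder for $1$. That critic has error $1/4$. The difference $\hat L(r)-\hat L(1)$ is either identically zero or obeys a centered central limit theorem. So $1$ is a maximizer with limiting probability at least $1/2$. ∎

### A.2 Proof of Theorem 1 in the Main Text

Let $k=4\lfloor K/4\rfloor\ge K/2$, and let $y=(u,z,v)$ be uniform on $\{\pm1\}\times[k]\times\{\pm1\}$. Anchors have three types:

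| Type | Probability | Uniform coordinates | Ratio $f_1(x,y)$ |
|---|---|---|---|
| blank | $1-\mu-\eta$ | none | $1$ |
| easy | $\mu$ | $a\in\{\pm1\}$ | $1+au/2$ |
| fine | $\eta$ | $z'\in[k],\ a\in\{\pm1\}$ | $\frac12+\frac k2\mathbf 1\{z=z'\}(1+av/2)$ |

Each ratio lies in $[1/2,K]$. It averages to one over $y$, and also over the anchors of its type. The table therefore defines a distribution $P_{\mu,\eta}$ with density ratio $f_1$.

Let $f_0$ be $f_1$ with the factor $1+av/2$ removed. Its encoder deletes $a$ from fine anchors and keeps everything else. For a fine anchor, $v=a$ with probability $5/8$, while $v$ is uniform given the encoder's output. The total variation distance at such an anchor is $1/8$. Hence
$$\operatorname{err}(f_0)=\eta/8,\tag{3}$$
which is also the excess error in predicting $v$.

Let $V_j(\mu,\eta)$ be the mean of $L_m(f_j)$ under $P_{\mu,\eta}$. It is a polynomial of degree at most $m$.

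**Part I – Stability makes the fine feature almost worthless.**

**Lemma 2.** $V_1(\mu,\eta)-V_0(\mu,\eta)\le10\,\sigma_p(m^2/K)^{1-1/p}$.

*Proof.* Fix a function $a_0:[k]\to\{\pm1\}$ that equals $1$ on three quarters of $[k]$. Define $P'$ by drawing from $P_{\mu,\eta}$, resetting $v=1$, and resetting $a=a_0(z')$ in fine anchors. The density ratio of $P'$ is $f_0$.

Put $\xi=L_m(f_1)-L_m(f_0)$. Properness gives $\mathbb E_{P'}\xi\le0$. The two critics are within a factor two of each other, so the centered $L^p$ norm of $\xi$ is at most $\sigma_p$ under both distributions.

Under either distribution, a fine pair can be generated with a fair coin. If the coin says *unlinked*, $y$ is independent of $x$. If it says *linked*, then $z=z'$, and $av=1$ with probability $3/4$. For each of the $m$ pairs, record:

- its type and its sign $u$;
- its sign $a$, if it is easy;
- its coin, if it is fine, and the product $av$, if it is linked.

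These records have the same law under both distributions. They determine both score matrices unless $z_i'=z_j$ for some $(i,j)$ other than a linked pair $(i,i)$. That exception has probability at most $m^2/k$ under each distribution. So the two laws of $\xi$ are within total variation distance $\rho=2m^2/k\le1/8$.

Couple versions $\xi,\xi'$ of these laws to agree outside an event $E$ of probability at most $\rho$. Let $\nu,\nu'$ be their means. Since centered variables have mean zero,
$$\Pr(E^c)(\nu-\nu')=\mathbb E\big[\big((\xi-\nu)-(\xi'-\nu')\big)\mathbf 1_E\big].$$
By Hölder's inequality, the right side is at most $2\sigma_p\rho^{1-1/p}$. Now use $\nu'\le0$, $\Pr(E^c)\ge7/8$ and $\rho\le4m^2/K$. ∎

**Part II – The easy feature keeps its value.**

An objective might discount easy anchors whenever it sees a fine one. Its order limits how much it can do so.

**Lemma 3.** Let $h\le4\varepsilon$, with $1/h$ an integer. There are $\mu\ge0$ and $\eta\ge8\varepsilon$ with $\mu+\eta\le1-8\varepsilon$ such that
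$$V_0(\mu+h,\eta)-V_0(\mu,\eta)\ge h\Delta',\qquad\Delta':=\Delta e^{-10m\sqrt\varepsilon}.$$

*Proof.* We first show that this increment is nonnegative whenever $\mu+h+\eta\le1$. Start from $P_{\mu+h,\eta}$, delete $a$ from fine anchors, and independently mark each easy anchor with probability $h/(\mu+h)$. The true ratio is now $f_0$. The critic that equals $1$ on marked anchors and $f_0$ elsewhere has mean $V_0(\mu,\eta)$. Properness gives the claim.

Next, $V_0(1,0)-V_0(0,0)=\Delta$. By telescoping, some $\mu_0\in[0,1-h]$ has $V_0(\mu_0+h,0)-V_0(\mu_0,0)\ge h\Delta$. Consider
$$q(t)=V_0\big((1-t)\mu_0+h,\ t/2\big)-V_0\big((1-t)\mu_0,\ t/2\big).$$
For $t\in[16\varepsilon,1]$, the point $(\mu,\eta)=((1-t)\mu_0,t/2)$ meets the required constraints, and $q(t)\ge0$.

By the extremal property of Chebyshev polynomials, every polynomial of degree at most $m$ satisfies
$$|q(0)|\le\Big(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\Big)^m\max_{[t_0,1]}|q|,\qquad0<t_0<1.$$
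For $t_0=16\varepsilon\le1/2$, the prefactor is at most $e^{10m\sqrt\varepsilon}$. Since $q(0)\ge h\Delta$, the lemma follows. ∎

**Part III – Memorization imitates the easy feature.**

Let $J=\lfloor d/2\rfloor$ and $h=1/\lceil100n/J\rceil$. Because $n\ge d/\varepsilon$,
$$\frac J{101n}\le h\le\frac J{100n}\le\varepsilon.$$
Take $\mu,\eta$ from Lemma 3. The hard distribution is $P_{\mu,\eta}$ with one change: blank anchors of total probability $2h$ carry a uniform tag $\tau\in[J]$, independent of $y$. The true ratio $r$ is still $f_1$.

For $\theta\in\{-1,0,1\}^J$, let $g_\theta$ equal $1+\theta_\tau u/2$ on anchors with tag $\tau$, and $f_0$ elsewhere. Give it the encoder of $f_0$. The class $\{r\}\cup\{g_\theta\}$ has $3^J+1\le e^d$ members. By (3), every $g_\theta$ has error at least $\varepsilon$. It remains to show that some $g_\theta$ beats $r$.

Let $I\subset[n]$ index the tagged pairs, and let $I_1\subset I$ index those whose tag occurs only once. Independently of the tag values and the $y_i$, draw $M\sim\mathrm{Bin}(|I|,1/2)$. If $M\le|I_1|$, mark a uniform $M$-subset of $I_1$. Otherwise mark a uniform $M$-subset of $I$.

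Condition on the whole sample except the tag values. The marked set is then exchangeable within $I$ and has binomial size. So each member of $I$ is marked independently with probability $1/2$.

We have $\mathbb E|I\setminus I_1|\le(2nh)^2/J\le nh/25$, and $|I|-M\sim\mathrm{Bin}(n,h)$. Markov's and Chebyshev's inequalities give, for $d\ge C$,
$$\Pr(M>|I_1|)\le\Pr\Big(|I\setminus I_1|>\frac{nh}2\Big)+\Pr\Big(|I|-M<\frac{nh}2\Big)\le0.08+\frac4{nh}\le0.1.$$

Now build an auxiliary sample. Erase the tags, and replace each marked anchor by a marked easy anchor whose sign $a_i$ equals $u_i$ with probability $3/4$, independently. The result is an i.i.d. sample from $P_{\mu+h,\eta}$, with easy anchors of total probability $h$ marked. Its true ratio is $f_1$. Let $f'$ equal $1$ on marked anchors and $f_1$ elsewhere. On the auxiliary sample, put
$$\Xi=\hat L(f_0)-\hat L(f').$$

If $M\le|I_1|$, set $\theta_{\tau_i}=a_i$ for marked $i$, and set the other coordinates of $\theta$ to zero. The score matrices of $g_\theta$ and $r$ on the real sample then equal those of $f_0$ and $f'$ on the auxiliary sample. Thus $\hat L(g_\theta)-\hat L(r)=\Xi$.

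**Part IV – Bringing the parts together.**

Lemmas 2 and 3, with the first upper bound on $n$ in (1), give
$$\mathbb E\Xi=V_0(\mu+h,\eta)-V_1(\mu,\eta)\ge h\Delta'-10\sigma_p(m^2/K)^{1-1/p}\ge h\Delta'/2.$$

Both $f_0$ and $f'$ are within a factor two of $f_1$. Hence $L_m(f_0)-L_m(f')$ has variance at most $4\sigma_p^2$. Averaging a symmetric kernel over the $m$-subsets of $N$ i.i.d. points multiplies its variance by at most $m/N$ (Hoeffding, 1948). So $\operatorname{Var}\Xi\le4m\sigma_p^2/n$, and the second upper bound in (1) gives
$$\Pr(\Xi\le0)\le\frac{16mS^2}{nh^2}\le\frac{CmS^2n}{d^2}\le0.1.$$
With probability at least $0.8$, the true ratio is not a maximizer. ∎

### A.3 Proof of Theorem 2(a) in the Main Text

With integrals and extrema over $[1/2,K]$, define
$$A=\int\frac{w(t)}t\,dt+\max w,\qquad B=\int w(t)\,dt+\max tw(t),\qquad\omega=\min w,$$
and $R=A+B\log(2n)/N$. We prove the stronger statement that $L_N^w$ $\varepsilon$-succeeds whenever
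$$n\ge\frac{CdR}{\omega\varepsilon^2}.\tag{4}$$
This implies part (a), since $A\le C\log K\max w$ and $B\le C\log K\max tw(t)$.

For a function $b(x,y)$, let $b_X(x)$ and $b_Y(y)$ be its *row and column means* under $Q$. Put $b^\circ=b-b_X-b_Y+Qb$, and
$$T(b)=\frac1{N-1}\sum_{i\ne j\text{ in the same minibatch}}b(x_i,y_j).$$
The Hoeffding decomposition is
$$T(b)=\sum_{i=1}^n\big(b_X(x_i)+b_Y(y_i)-Qb\big)+T(b^\circ).\tag{5}$$

**Part I – Truncation.**

Fix a critic $f$. Let $\bar r(x,y)$ be the $P_X$-average of $r(x',y)$ over anchors $x'$ with $\Phi_f(x')=\Phi_f(x)$. The row and column means of $\bar r$ equal one, and $\operatorname{err}(f)=\frac12Q|r-\bar r|$. Define, pointwise,
$$G=\ell_+(f)-\ell_+(r),\qquad H=\ell_-(f)-\ell_-(r),$$
$$D=H-rG=\int_r^f(t-r)\frac{w(t)}t\,dt\ge0.$$
The row and column means of $H$ may be large. We therefore use
$$D_1=\min\{D,r|G|\},\qquad b=rG+D_1,\qquad b'=\min\{D-D_1,\omega\bar r\}.$$
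Then $H\ge b+b'$. Put $\mathcal E(f)=Q(D_1+b')$.

**Lemma 4.** We have

1. $|G|\le A$, $\ |b|\le\min\{B,2Ar\}$, and $0\le b'\le\min\{B,A\bar r\}$;
2. $rG^2\le4AD_1$ and $b^2\le4BD_1$;
3. $\mathcal E(f)\ge\omega\operatorname{err}(f)^2/8$.

*Proof.* (1) If $f\le r$, then $D\le r|G|$, so $b=H$ and $b'=0$. If $f>r$, then $b,b'\ge0$ and $b+b'\le H$. In both cases $|b|\le\min\{|H|,2r|G|\}$. Now use $|G|\le A$, $|H|\le B$ and $\omega\le A$.

(2) For every $t\in[1/2,K]$,
$$r|\ell_+(t)-\ell_+(r)|\le2A|t-r|,\qquad t|\ell_-(t)-\ell_-(r)|\le2B|t-r|.$$
The first follows from the range of $\ell_+$ if $|t-r|\ge r/2$, and otherwise from $\ell_+'\le2A/r$ between $r$ and $t$. The second follows in the same way, splitting at $|t-r|=t/2$.

Integrating the derivatives of $(\ell_\pm(t)-\ell_\pm(r))^2$ from $r$ to $f$ gives $rG^2\le4AD$ and $b^2\le H^2\le4BD$. Also $rG^2\le Ar|G|$ and $b^2\le2Br|G|$. Together these prove (2).

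(3) Put $\rho=r+\bar r$ and $\delta=\min\{|f-r|,\rho\}$. Restricting the integral for $D$ to $|t-r|\le\delta$ gives $D\ge\omega\delta^2/(4\rho)$.

If $D_1+b'<D$, then $D>r|G|$, which forces $f>2r$. In that case $G\ge\omega\log2$, and $D_1+b'=rG+\omega\bar r\ge\omega\rho/2$. So $D_1+b'\ge\omega\delta^2/(4\rho)$ always. Since $Q\rho=2$, Cauchy–Schwarz gives $\mathcal E(f)\ge\omega(Q\delta)^2/8$.

Finally, condition under $Q$ on $(\Phi_f(x),y)$. This fixes $f$ and $\bar r$. The variables $(r-\bar r)_+$, $(\bar r-r)_+$ and $\frac12|r-\bar r|$ have the same conditional mean. The first is at most $\delta$ if $f\le\bar r$, and the second is at most $\delta$ if $f>\bar r$. Hence $\operatorname{err}(f)\le Q\delta$. ∎

**Part II – Concentration for in-batch negatives.**

We use a standard consequence of Bernstein's inequality. Consider at most $e^d$ sums, each of independent terms bounded by $a$ in absolute value and with total variance at most $v$. Their largest deviation from the mean has expectation at most $C(\sqrt{vd}+ad)$. If the terms are nonnegative, the expected largest sum is at most $C(\text{largest mean}+ad)$.

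**Lemma 5.** For any collection of at most $e^d$ functions with $|b|\le\min\{B,2Ar\}$,
$$\mathbb E\max_b|T(b^\circ)|\le C\Big(\sqrt{nd\max_bQb^2/N}+dR\Big).$$

*Proof.* For independent $Z_i$, an independent copy $(Z_i')$, and Banach-valued kernels, the decoupling inequality (de la Peña & Giné, 1999, Theorem 3.1.1) states
$$\mathbb E\Big\|\sum_{i\ne j}h_{ij}(Z_i,Z_j)\Big\|\le C\,\mathbb E\Big\|\sum_{i\ne j}h_{ij}(Z_i,Z_j')\Big\|.$$
We may therefore replace $T$ by $T'$, which uses an independent copy $(y_j')$.

Let $M_b$ be the $n\times n$ matrix with entries $b(x_i,y_j')/(N-1)$ at the positions summed in $T'$, and zeros elsewhere. Symmetrize in $x$ and then in $y'$, using independent Rademacher vectors $\epsilon,\epsilon'$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$\Pr\big(|\epsilon^\top M\epsilon'|>C(\sqrt t\,\|M\|_F+t\|M\|_{\rm op})\big)\le2e^{-t}.$$
By a union bound,
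$$\mathbb E\max_b|T'(b^\circ)|\le4\,\mathbb E\max_b|\epsilon^\top M_b\epsilon'|\le C\,\mathbb E\Big[\sqrt d\max_b\|M_b\|_F+d\max_b\|M_b\|_{\rm op}\Big].$$

The operator norm is at most the largest absolute row or column sum. Bound these sums using the common envelope $\min\{B,2Ar\}$. Conditionally on its own $x_i$ or $y_j'$, each of the $2n$ resulting sums is an average of $N-1$ independent variables in $[0,B]$ with mean at most $2A$. By Bernstein's inequality, their maximum has expectation at most $CR$. With $U=\mathbb E\max_b\|M_b\|_F^2$, we obtain
$$\mathbb E\max_b|T'(b^\circ)|\le C(\sqrt{dU}+dR).\tag{6}$$

Since $b^2\le B|b|$, the same argument bounds $\mathbb E\max_b|T'((b^2)^\circ)|$ by $B$ times the right side of (6). Moreover, $\|M_b\|_F^2=T'(b^2)/(N-1)$, and the row and column means of $b^2$ are at most $2AB$. Applying (5) to $T'(b^2)$ gives
$$U\le\frac CN\Big(n\max_bQb^2+ABd+B\sqrt{dU}+BdR\Big).$$
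Since $A\le R$ and $B/N\le R$, this implies $U\le C(n\max_bQb^2/N+dR^2)$. Substitute into (6). ∎

**Lemma 6.** Let $0\le b'\le B$ have row and column means at most $A$. For $t>0$,
$$\Pr\big(T(b')\le nQb'/4-5Rt\big)\le e^{-t}.$$

*Proof.* Put $N_1=\lfloor N/2\rfloor$, $N_2=N-N_1$ and $a=1/(NA+B)$. The contribution of one minibatch to $T(b')$ is the average, over its $N_1$-subsets $I$, of
$$\frac N{N_1N_2}\sum_{i\in I,\,j\notin I}b'(x_i,y_j).$$
For fixed $I$, the anchors and partners in this sum are independent. Let
$$W(y)=a\sum_{i\in I}b'(x_i,y),\qquad Z=N_2\,\mathbb E_y\big(1-e^{-W(y)}\big).$$
Conditioning on the anchors gives $\mathbb E\exp(-\sum_{j\notin I}W(y_j))\le\mathbb Ee^{-Z}$.

Let $Z_i$ be $Z$ with anchor $i$ omitted. Then $0\le Z-Z_i\le N_2aA\le1$. Concavity of $1-e^{-s}$ gives $\sum_i(Z-Z_i)\le Z$. For a nonnegative function of independent variables with these two properties, Boucheron et al. (2000) prove
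$$\log\mathbb Ee^{s(Z-\mathbb EZ)}\le(e^s-s-1)\,\mathbb EZ\qquad(s\in\mathbb R).$$
Taking $s=-1$ gives $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$.

For fixed $y$, we have $\mathbb EW(y)^2\le a(B+N_1A)\,\mathbb EW(y)\le\mathbb EW(y)$. Since $1-e^{-W}\ge W-W^2/2$, it follows that $\mathbb EZ\ge aN_1N_2Qb'/2$.

Put $a'=aN_1N_2/N\ge1/(5R)$. Jensen's inequality over $I$ and independence of the minibatches give $\mathbb Ee^{-a'T(b')}\le e^{-a'nQb'/4}$. Markov's inequality finishes the proof. ∎

**Part III – Bringing the parts together.**

Call $f$ *bad* if $\operatorname{err}(f)\ge\varepsilon$. Then $\mathcal E(f)\ge\mathcal E_0:=\omega\varepsilon^2/8$. Define the centered variable
$$F_f=\sum_iG(x_i,y_i)-T(b)+nQD_1.$$
By (5), it is a centered i.i.d. sum of $G-b_X-b_Y$, minus $T(b^\circ)$.

The summands are bounded by $5A$. Cauchy–Schwarz gives $b_X(x)^2\le4\,\mathbb E_y[rG^2]$, and likewise for $b_Y$. By Lemma 4, the summands have variance at most $CA\mathcal E(f)$, and $Qb^2\le4B\mathcal E(f)$.

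Scale the functions attached to each bad critic by $\mathcal E_0/\mathcal E(f)\le1$. Bernstein's inequality and Lemma 5 give
$$\mathbb E\max_{f\text{ bad}}\frac{\mathcal E_0}{\mathcal E(f)}|F_f|\le C\big(\sqrt{ndR\mathcal E_0}+dR\big).$$
Under (4), the right side is at most $n\mathcal E_0/64$. So with probability at least $7/8$, every bad critic has $|F_f|\le n\mathcal E(f)/8$.

Apply Lemma 6 with $t=d+3$ and take a union bound. With probability at least $7/8-e^{-3}>3/4$, every bad critic satisfies
$$n\big(\hat L(f)-\hat L(r)\big)\le-nQD_1+F_f-T(b')\le-n\mathcal E(f)/8+5R(d+3)<0.$$
Thus no bad critic is a maximizer. ∎

### A.4 Proof of Theorem 2(b) in the Main Text

Constants in this subsection may depend on $\Gamma$. Two terms of $T(H^\circ)$ are uncorrelated unless they involve the same two indices. Hence (5) gives, for any $G,H$ and with a universal constant,
$$\operatorname{Var}\Big(\sum_iG(x_i,y_i)-T(H)\Big)\le Cn\big(PG^2+QH_X^2+QH_Y^2+QH^2/N\big).\tag{7}$$

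Let $\Omega=\max_tw(t)(1+t/N)=\kappa\omega$. By regularity, there are integers $k,l\in[4,K]$ with $w(k)\le C\omega$ and $w(l)(1+l/N)\ge c\Omega$. Put
$$J=\lfloor d\rfloor,\qquad q=\max\{1,l/(4N)\}\le\kappa,\qquad\pi=q/n,\qquad\delta=16\varepsilon.$$
Then $J\pi\le1/2$ and $w(l)q\ge c\Omega$.

Let $y=(z,v,\zeta)$ be uniform on $[k]\times\{\pm1\}\times[l]$. Use two equally likely anchor types with uniform coordinates:

- *fine* anchors $(z',a)$, with ratio $\frac12+\frac k2\mathbf 1\{z=z'\}(1+\delta av)$;
- *distractor* anchors $\zeta'$, with ratio $\frac12+\frac l2\mathbf 1\{\zeta=\zeta'\}$.

Independently of the other coordinates, give some distractors a tag, so that each tag $\tau\in[J]$ has overall probability $\pi$.

For $\theta\in\{0,1\}^J$, obtain $g_\theta$ from $r$ in two steps. Remove the factor $1+\delta av$, and let the encoder delete $a$. Then, on tags with $\theta_\tau=1$, raise the score at $\zeta=\zeta'$ from $(l+1)/2$ to $3l/4$. Every $g_\theta$ has error $\delta/8=2\varepsilon$. The class $\{r\}\cup\{g_\theta\}$ has at most $e^d$ members.

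**The gain on distractors.** Let $M_\tau$ and $M_\tau'$ count the positive pairs and the in-batch negative pairs, respectively, that have tag $\tau$ and $\zeta=\zeta'$. Raising the score increases $\ell_+$ by some $g\ge cw(l)$, and increases $\ell_-$ by at most $3lg/4$. The best $\theta$ therefore adds at least $gZ$ to $n\hat L$, where
$$Z=\sum_\tau(W_\tau)_+,\qquad W_\tau=M_\tau-\frac{3l}{4(N-1)}M_\tau'.$$

Suppose first that $l\le4N$, so $\pi=1/n$. With probability at least $1/(2e)$, exactly one pair has tag $\tau$ and that pair has $\zeta=\zeta'$. Given this event, $M_\tau'$ has mean $(N-1)/l$, so $W_\tau$ has mean $1/4$.

Suppose next that $l>4N$. Given that pair $i$ has tag $\tau$ and $\zeta=\zeta'$, the mean of $M_\tau'$ is at most $(1+q)(N-1)/l\le1/2$. Summing over $i$ gives $\mathbb E[M_\tau\mathbf 1\{M_\tau'=0\}]\ge q/4$.

In both cases, $\mathbb EZ\ge Jq/(8e)$.

Let $Y_i$ be the total absolute weight of the terms in $W_1,\dots,W_J$ that involve pair $i$. Its diagonal and row terms vanish unless it is tagged, which has probability $J\pi$. If it is tagged, its row has $\mathrm{Bin}(N-1,1/l)$ matches. Its column has $\mathrm{Bin}(N-1,J\pi/l)$ tagged matches. Therefore $\mathbb EY_i^2\le CJ\pi(1+l/N)$.

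Resampling pair $i$ changes $Z$ by at most the sum of the old and new values of $Y_i$. The Efron–Stein inequality gives $\operatorname{Var}Z\le CJq^2$. For $d\ge C$, we conclude that $gZ\ge c\Omega d$ with probability at least $0.9$.

**The loss on fine anchors.** This contribution does not depend on $\theta$. Restricted to fine anchors, the functions $G,H,D$ of Section A.3 vanish unless $z=z'$, and they satisfy
$$|G|\le C\delta w(k),\qquad|H|\le C\delta kw(k),\qquad D\le C\delta^2kw(k).$$
The loss in $n\hat L$ thus has mean at most $Cn\delta^2w(k)$. By (7), its variance is at most $Cn\delta^2w(k)^2(1+k/N)$. With probability at least $0.9$, the loss is at most
$$Cw(k)\big(n\delta^2+1+k/N\big)\le C\Omega\big(n\varepsilon^2/\kappa+1\big).$$
For $d\ge C_\Gamma$ and $n\le c_\Gamma\kappa d/\varepsilon^2$, the gain exceeds the loss with probability at least $0.8$. ∎

### A.5 Proof of Theorem 3 in the Main Text

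For $r/2\le f\le2r$, we have $|G|\le\log2$ and $|H|\le2s\,r^{1/p}$. Since $Qr=1$, it follows that $\|H\|_{L^p(Q)}\le2s$. Hence the kernel $L_2^w$ has $\sigma_p\le Cs$. On $[1/2,3/2]$ we have $w\ge2/3$, so the integral formula for $D$ gives $\Delta\ge c$.

Direct integration gives $A\le C\log(2s)$. Also $\omega=w(K)=\min\{1,sK^{-(1-1/p)}\}$. Since $tw(t)$ is nondecreasing, $B\le CK\omega\log K$. Substitute these bounds into (4). ∎

### A.6 Proof of Corollary 1 in the Main Text

Consider an efficient family and a large $K$. Let $N\le K^{C_0}$ be its minibatch size, and let $L_m$ be any kernel of $L_N$. By Lemma 1(b), this kernel is proper and has $\Delta>0$. Put $s=\max\{1,\sigma_2/\Delta\}$. We may assume $32m^2\le K$ and $s\le\sqrt K$, since otherwise (2) is immediate.

Take $\varepsilon=1/(32m^2)$ and $d=6KN$, so that $S\le6s$. By Theorem 1, the objective $\varepsilon$-fails at every multiple of $N$ between $d/\varepsilon$ and
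$$n_1=cd\sqrt K/(ms).$$
By efficiency, it $\varepsilon$-succeeds at every multiple of $N$ between
$$n_0=C'dm^4\log^{C_0}K$$
and $n_1$. Here $C'$ depends only on $C_0$, and we may take it large enough that $n_0\ge d/\varepsilon\ge N$. No multiple of $N$ can lie in $[n_0,n_1]$, so $n_1<2n_0$. This proves (2).

If the family were also insensitive and stable, Lemma 1(a) would supply one kernel for all $K$, with $m$ fixed and $s$ bounded. This contradicts (2).

It remains to achieve each pair of properties.

- **Insensitive and efficient.** Take $w=1$. The weight does not depend on $N$, and Theorem 2(a) applies with $N=\lceil K\rceil$ and $\kappa\le2$.
- **Stable and insensitive.** Take $w(t)=t^{-1/2}$. For $r/2\le f\le2r$, we have $|G|\le C$ and $QH^2\le CQr=C$.
- **Stable and efficient.** Take $w(t)=N/(N+t)$. For $r/2\le f\le2r$, we have $|G|\le\log2$ and $|H|\le\min\{r,N\}$. By (7), $L_N^w$ has $\sigma_2^2\le C/N$ for every $K$. Finally $\kappa=1+K/N$, so Theorem 2(a) gives efficiency at $N=\lceil K\rceil$. ∎
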